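# Predicting Agents from Their Choices Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI agent can be tested in only a few of the environments it may meet. Bellot, Richens and Everitt (2025) asked how far a causal world model lets an observer infer an agent's beliefs and predict its behaviour elsewhere. They gave bounds for agents whose beliefs are known to be correct in training. We address both questions using only the agent's choices. Its causal graph, latent confounders and utility are unknown, and it may misread each shift through an unknown continuous one-to-one distortion. Suppose three or more shifted variables bear on a choice. We prove that behaviour near a connected piece of the decision boundary determines the agent's preference under every recombination of the shifts occurring on that piece. It also determines the agent's decision-relevant beliefs about those shifts up to a projective map. There is exactly one exception: agents that decide by adding up scores. For agents that read shifts correctly, we characterise which shifts are predictable from arbitrarily mild tests, and give an error bound with the optimal dependence on test strength.

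## 1. Introduction

People reveal most about themselves in close calls. A doctor who always prescribes a drug tells us little about her reasons. A doctor who changes her mind at a particular mix of risks tells us how she weighs them, and we start to form expectations about patients she has never seen. This is the promise of the intentional stance (Dennett, 1989): a little behaviour fixes beliefs and goals, and these fix much more behaviour.

Safety evaluations of AI systems rely on the same promise. A system is tested under some changes to its environment and then deployed where those changes occur together, or more strongly. Its picture of the world may be wrong, it may pursue a proxy objective, and it may misjudge the changes. We would like to know whether its test choices still constrain its deployment choices. This paper shows that:

> *Unless an agent decides by adding up scores, its close calls determine its preference under every recombination of the shifts involved in them.*

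Bellot et al. (2025) formalised this prediction problem for agents guided by a structural causal model. Their bounds assume *grounding*: the agent's beliefs match, at least approximately, the observed distribution of outcomes in training. For a shift that the agent must interpret for itself, they show that grounding rules out no decision. Richens and Everitt (2024) do work from choices, and recover an entire causal model. They require a known utility, no latent confounding, and an optimal or nearly optimal policy for every mixture of local interventions. Their data therefore already contain the choices that we want to predict.

We keep the first paper's agents and notion of predictability, and drop grounding. The data are instead the agent's choices on an open set of test shifts, which may be arbitrarily thin. Our main result is a rigidity theorem for the decision boundaries of such agents (Thm. 1), with a converse (Thm. 2) and an identification of beliefs (Corol. 1). For agents that read shifts correctly, prediction extends to shifts of any strength (Thm. 3). Sec. 5 treats finite and imperfect data.

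The results give a condition on a training task that excludes goal misgeneralisation, whatever model and objective the agent has learned. They also suggest that evaluations should look for the points where an agent changes its mind. A test on which it always makes the same choice certifies nothing outside the tested range.

## 2. Preliminaries

Capital letters denote variables, lower-case letters their values, and bold letters sets. For a tuple $x=(x_1,\dots,x_n)$, we write $x_I$ for the entries indexed by $I$ and $x_{-i}$ for all entries but the $i$th.

**Definition 1 (Structural Causal Model; Pearl, 2009).** An SCM consists of variables $\mathbf V$, latent variables $\mathbf U$ with a distribution $P$, and an acyclic system of assignments $V\leftarrow f_V(\mathbf{Pa}_V,\mathbf U_V)$. Latent variables may be shared between assignments.

The set $\mathbf V$ contains a finite decision $D$, a utility $Y\in[0,1]$, and a context $\mathbf C$ unaffected by $D$. The environment can change at $n$ finite-valued variables $Z_1,\dots,Z_n\notin\{D,Y\}$.

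**Definition 2 (Shift).** Each $Z_i$ has a finite *menu* $\mathcal O_i$ of at least two operations. An operation either leaves the mechanism of $Z_i$ alone or replaces it, keeping the model acyclic and $\mathbf C$ unaffected by $D$. Let $\Sigma_i$ be the simplex of distributions on $\mathcal O_i$. A shift $\sigma\in\Sigma=\prod_i\Sigma_i$ draws an operation for each $Z_i$ from $\sigma_i$, independently of everything else.

A menu is *simple* if its only replacements are hard interventions $do(z_i)$. Our positive results hold for all menus. For converses and examples we use the *simple setting*: simple menus, two decisions and no context.

## 3. Agents, Readings, and Tests

An agent that is made aware of a shift need not understand it correctly. It may exaggerate a small risk, or confuse one change to a variable with another.

**Definition 3 (Agent).** An agent is an SCM $\widehat{\mathcal M}$ together with continuous injective maps $\varphi_i:\Sigma_i\to\Sigma_i$, called its *readings*. Write $\varphi(\sigma)=(\varphi_1(\sigma_1),\dots,\varphi_n(\sigma_n))$. The agent's choice under $\sigma$ is the set
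$$\pi(\sigma)=\arg\max_d\ \mathbb E_{\widehat{\mathcal M}}\big[\,Y\mid do(\varphi(\sigma),d),\mathbf c\,\big].$$
The agent is *calibrated* if every $\varphi_i$ is the identity.

We fix a context $\mathbf c$ to which agents give positive probability under every shift considered. Nothing ties $\widehat{\mathcal M}$ to the real environment, or its utility to the intended one.

For decisions $d,d^*$, the preference gap is the difference of their expected utilities. We multiply it by the agent's probability of $\mathbf c$, which preserves its sign, and call the result the *gap* $F$. Conditioning on the operations drawn gives $F=f\circ\varphi$, where
$$f(x)=\sum_{o}\ \prod_i x_i(o_i)\ \Big(\mathbb E_{\widehat{\mathcal M}}[Y\mathbb 1_{\mathbf c}\mid do(o,d)]-\mathbb E_{\widehat{\mathcal M}}[Y\mathbb 1_{\mathbf c}\mid do(o,d^*)]\Big).$$
We call $f$ the agent's *table*. It is *multi-affine*, that is, affine in each $x_i$.

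The observer sees the AI's choices $\pi$ on a non-empty open *test set* $T$ in the interior of $\Sigma$, and nothing else.

**Definition 4 (Predictability; after Bellot et al., 2025).** An agent is *valid* if it makes the AI's choices on $T$. The AI is *weakly predictable* under $\sigma$ if some decision is rejected by every valid agent. It is *strongly predictable* if all valid agents choose the same single decision.

Even a very large test set can leave room for surprises.

**Example 1 (The Score-Keeping Medical AI).** An AI decides whether to treat a patient who may be taking any of four other drugs. Drug $i$ is taken with probability $t_i$, and we put $x_i=2t_i-1$. The AI treats when $x_1+x_2+x_3+x_4>0$. A second agent distorts each probability smoothly and treats when $\sin(x_1+x_2+x_3+x_4)>0$. The two agree on more than $99.7\%$ of all shifts, including every shift in which some $t_i=1/2$. They disagree when all four drugs are almost certainly present (Appendix A). $\square$

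## 4. The Reach of Choice Data

### 4.1 AI decisions out-of-domain: under-specified shifts

The informative tests are those at which the choice is finely balanced.

**Definition 5 (Front).** A test $\sigma\in T$ is a *tipping point* between $d$ and $d^*$ if $\pi(\sigma)=\{d,d^*\}$ and, for each $i$, arbitrarily small changes of $\sigma_i$ alone can break the tie. A *front* $\Gamma$ is a connected component of the set of these tipping points. Its *range* is $J=\prod_iJ_i$, where $J_i=\{\sigma_i:\sigma\in\Gamma\}$.

The range contains every recombination of shifts that occur somewhere on the front. It can be far larger than $T$.

**Definition 6 (Additivity).** The AI is *additive* at a tipping point if there are continuous real functions $\alpha_i$ such that $F(\sigma)$ has the sign of $\sum_i\alpha_i(\sigma_i)$ near that point.

Near a tipping point only $d$ and $d^*$ can be optimal, so the sign of $F$ is observed. Both definitions therefore concern behaviour only.

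**Theorem 1.** *Let $n\ge3$, and let $\Gamma$ be a front containing a point at which the AI is not additive. For every valid agent, with gap $G$, there are continuous functions $\lambda_i:J_i\to(0,\infty)$ such that*
$$G(\sigma)=\lambda_1(\sigma_1)\cdots\lambda_n(\sigma_n)\,F(\sigma)\qquad\text{for all }\sigma\in J.\tag{1}$$
*In particular, all valid agents rank $d$ and $d^*$ in the same way throughout $J$.*

Wherever $F\ne0$ in $J$, the AI is thus weakly predictable, and strongly predictable if it has two decisions. If every pair of decisions has such a front, $\pi$ is determined on the intersection of their ranges.

The proof compares the readings of two valid agents. Their common boundary forces the maps between the readings to be analytic along certain lines, and ties together the Schwarzian derivatives of these maps. If the derivatives vanish, the maps are projective, which gives (1). If they do not, their square roots integrate to an additive score.

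The next result shows that additivity is exceptional. Let $\operatorname{rank}_If$ be the rank of the table written as a matrix with rows indexed by $o_I$ and columns by the remaining operations.

**Proposition 1.** *Let $n\ge3$. The AI is additive at a tipping point if and only if $\operatorname{rank}_If\le2$ for every $I$ of size one or two. This condition fails for almost every table if $n\ge4$, or if $n=3$ and some menu has at least three operations.*

**Example 2 (The Medical AI that Expects an Interaction).** Suppose the AI's gap is proportional to
$$x_1+x_2+x_3+x_4-5x_1x_2x_3x_4 .$$
Let $T$ be any neighbourhood, however thin, of the segments $(s,-s,0,0)$ and $(0,0,s,-s)$, $|s|<1$. Both lie on one non-additive front, whose range is the whole open cube. So these tests determine the AI's choice under every interior shift. In particular, they reveal that it withholds treatment when all four drugs are almost certainly present. $\square$

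The AI of Example 1 has the simpler rule and far more test data, yet it is the one that cannot be predicted. The conclusion (1) fails locally for every additive AI.

**Theorem 2.** *In the simple setting with $n\ge3$, suppose the AI is additive at a tipping point $\sigma^0$. Then some agent makes the AI's choices near $\sigma^0$ but satisfies (1) on no neighbourhood of $\sigma^0$.*

### 4.2 AI's beliefs about shifts

Choices can reveal only those distinctions between operations that affect the table. The proof of Thm. 1 identifies readings modulo the remaining distinctions. When there are none, the statement is as follows.

**Corollary 1.** *Under the assumptions of Thm. 1, suppose $\operatorname{rank}_{\{i\}}f=|\mathcal O_i|$, which is automatic if $|\mathcal O_i|=2$. For every valid agent, with reading $\varphi_i'$, there is an invertible matrix $A$ such that*
$$\varphi_i'=\frac{A\varphi_i}{\mathbf 1^\top A\varphi_i}\quad\text{on }J_i .$$
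*Conversely, in the simple setting, every invertible $A$ with $A\varphi_i\ge0$ on $\Sigma_i$ arises from an agent that makes the AI's choices under all shifts.*

Beliefs about a shift are therefore identified exactly up to a projective map, and this ambiguity has no effect on behaviour. For instance, suppose a menu has two operations, $J_i=(0,1)$, and agents read probabilities $0$ and $1$ correctly. Then the AI's subjective odds, as a function of the true probability, are identified up to one constant factor.

### 4.3 AI decisions out-of-domain: specified shifts

If the AI is known to be calibrated, we can also predict its response to shifts stronger than any tested. Let $T=\prod_iT_i$ with each $T_i$ open and convex. Call $Z_i$ *pivotal* if the AI chooses differently at two tests that differ only in $\sigma_i$.

**Theorem 3.** *Consider calibrated agents with two decisions, and suppose $F\not\equiv0$.*

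1. *All valid agents make the same choice at every $\sigma\in\Sigma$ such that $\sigma_i\in T_i$ for each non-pivotal $Z_i$. If every variable is pivotal, every valid gap is a positive multiple of $F$.*
2. *In the simple setting, suppose $F(\sigma)\ne0$ and $\sigma_i\notin\overline{T_i}$ for some non-pivotal $Z_i$. Then some valid agent makes the opposite choice at $\sigma$.*

A variable that ever changes the choice can be extrapolated without limit, jointly with all other such variables. A variable that never does cannot be extrapolated at all.

## 5. Discussion: Choice Data in Practice

### 5.1 Finitely many tests

Thm. 1 uses a continuum of tests. Finitely many suffice if the distortion in the readings is bounded.

**Corollary 2.** *Under the assumptions of Thm. 1, fix $L\ge1$, a compact set $\mathcal K\subset J$ on which $F\neq0$, and a sequence of tests dense in $T$. There is an $m$ such that every agent with $L$-bi-Lipschitz readings that matches the AI on the first $m$ tests ranks $d$ and $d^*$ as the AI does throughout $\mathcal K$.*

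### 5.2 Approximate agreement

For calibrated agents we can give rates. Take two decisions, no context and menus of two operations, so that a shift is a vector of intensities $t\in[0,1]^n$. Draw tests uniformly from $T=(0,\varepsilon)^n$, and write $\|F\|_T=\sup_T|F|$.

**Theorem 4.** *Let two calibrated agents with gaps $F,G\not\equiv0$ disagree on a random test with probability $\eta$. Suppose that, for each $i$, redrawing $t_i$ changes the first agent's choice with probability at least $\tau>0$. Then there is a $\lambda>0$ such that, at every $t$ with at most $k$ coordinates above $\varepsilon$,*
$$|F(t)-\lambda G(t)|\le C^n\tau^{-5}\,\eta\,\varepsilon^{-k}\,\|F\|_T,\tag{2}$$
*where $C$ is an absolute constant.*

*Conversely, in the simple setting, for all $1\le k\le n$ and $\varepsilon\le1$ there are such agents, with $\tau\ge1/(2n)$, that disagree at such a $t$ where $|F(t)|\ge\eta\,\varepsilon^{-k}\|F\|_T/(2n^2)$.*

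The agents can disagree only where $|F|$ is at most the right side of (2), and the factor $\eta\varepsilon^{-k}$ cannot be improved. Both $\eta$ and $\tau$ can be estimated from choices.

Signs of tables have VC dimension at most $2^n$. Hence $O\big((2^n\log\frac1\eta+\log\frac1\beta)/\eta\big)$ random tests ensure, with probability $1-\beta$, that every table fitting them has disagreement at most $\eta$ (Blumer et al., 1989). Such a table can be found by linear programming.

### 5.3 Inner alignment

An agent may act optimally in training while pursuing the wrong objective (Langosco et al., 2022; Shah et al., 2022). To see when this can matter, apply our results to the *ideal agent*, which is calibrated and has the true model and the intended utility.

**Corollary 3.** *Let there be two decisions, and let an agent choose only truly optimal decisions on $T$.*

1. *If the ideal agent satisfies the assumptions of Thm. 1, the agent is optimal throughout $J$.*
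2. *If the agent is calibrated, $T$ is as in Thm. 3, and every variable is pivotal for the ideal agent, the agent is optimal under all shifts.*

Neither part restricts the agent's model or objective. Similarly, taking $F$ to be the true gap in (2) bounds the deployment regret of any calibrated agent that errs on a fraction $\eta$ of tests.

## 6. Conclusion

A world model makes an agent's decision boundary rigid, even if the model is wrong and the agent misreads its circumstances. Outside the additive case, a thin neighbourhood of the boundary fixes the agent's decision-relevant beliefs about shifts, up to a projective map, and its preferences under their recombinations. An evaluation has this predictive power when it contains close calls on which every shifted variable bears.

## A. Discussion – Examples

Lem. 1 below realises each of the following tables by an SCM, up to a positive factor.

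In Example 1, the second agent reads $x_j$ as $y_j=\tan x_j/\tan1$, an increasing bijection of $[-1,1]$. Its table is multi-affine in $y$:
$$\operatorname{Im}\prod_{j=1}^4(1+\mathrm i\,y_j\tan1)=\frac{\sin(x_1+x_2+x_3+x_4)}{\prod_j\cos x_j}.$$
The agents agree exactly when $|\sum_jx_j|<\pi$. The two remaining corners make up a fraction $2(4-\pi)^4/(24\cdot16)<0.003$ of the cube.

In Example 2, two coordinates vanish at every point of either segment. There $f=0$ and all four partial derivatives equal $1$, so these are tipping points. The segments meet at the origin, and together they project onto $(-1,1)$ in each coordinate. The functions $f(x_1,x_2,\cdot)$ span the same space as $1$, $x_3+x_4$ and $x_3x_4$. Hence $\operatorname{rank}_{\{1,2\}}f=3$, and the AI is not additive by Prop. 1.

## B. Related work

### B.1 World models and prediction

Our data differ from those of Bellot et al. (2025). They observe outcome distributions in finitely many environments, whereas we observe choices under varying shifts. Thm. 1 is therefore consistent with their impossibility result for under-specified shifts, and shows what further evidence overcomes it.

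The recovery theorem of Richens and Everitt (2024) has been extended to mediated tasks (Ceriscioli and Mohan, 2025), and related theorems cover partial observability (Cifuentes, 2026; Nayebi, 2026). These results concern agents that perform well on known objectives. Thm. 1 assumes neither good performance nor a known objective. It also recovers less, since it does not give the causal graph.

### B.2 Decision theory

Fractional-linear ambiguity in beliefs is familiar from Bolker (1966) and from state-dependent utility (Schervish et al., 1990). Additive representations and their uniqueness belong to conjoint measurement (Debreu, 1960; Krantz et al., 1971). Those theories start from a whole preference order, while we use part of one indifference surface.

If arbitrary correlated mixtures of operations are allowed and read correctly, the gap is affine. Its proportionality across valid agents is then standard (cf. Morris and Ui, 2004). Kops and Tsakas (2026) identify how an AI misinterprets finite menus of alternatives.

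### B.3 Geometry and extrapolation

That a multi-affine equation in three real variables is locally additive is classical in nomography and web geometry (Blaschke and Bol, 1938). The polynomials $R_i$ that we use to show it are of the kind used by Adler et al. (2003). Schwarzian derivatives are a standard tool in the related problem of linearising webs (Pirio, 2008; Agafonov, 2014). The additive exception resembles that of Elekes and Szabó (2012).

Lachapelle et al. (2023) extrapolate to Cartesian products by assuming additivity. In our setting it is the failure of additivity that permits extrapolation. Lem. 4 is an elementary inequality of the type proved by Carbery and Wright (2001), which Kalavasis et al. (2024) use to transfer polynomial regression between distributions. Thm. 4 has access only to signs.

### B.4 Limitations

The agent must maximise expected utility in a single decision, treat shifts of different variables as independent, and read each separately. Thm. 1 says nothing if the tests contain no tipping point. Corol. 2 gives no bound on $m$, and we have no analogue of Thm. 4 for uncalibrated agents. The factor $C^n\tau^{-5}$ is not optimised. The lower bound in Thm. 4 shows that predicting many strong shifts from mild ones requires exponentially accurate tests.

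## C. Proofs and additional results

We consider multi-affine functions on products of finite-dimensional real affine spaces, which we call *slots*. A *slice* of $f$ is a function $f(x_I,\cdot)$. The slices for a given $I$ span a space of dimension $\operatorname{rank}_If$. A zero $x$ is *regular* if $f(\cdot,x_{-i})$ is non-constant for every $i$. We use three facts.

* **(F1)** If $x$ is a regular zero and $I$ omits some slot, every $\tilde x_I$ near $x_I$ extends to a regular zero near $x$. To see this, solve an affine equation in an omitted slot.
* **(F2)** Readings are open maps on the interior of $\Sigma_i$, by invariance of domain. Hence a test $\sigma$ with $\pi(\sigma)=\{d,d^*\}$ is a tipping point exactly when $\varphi(\sigma)$ is a regular zero of $f$.
* **(F3)** A non-zero multi-affine function is harmonic, so it takes both signs near each zero. With (F2), if two non-zero tables give $FG\ge0$ on an open subset of $T$, then $F$ and $G$ have the same sign, including the same zeros, on that subset.

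The Schwarzian derivative is $S\psi=\psi'''/\psi'-\tfrac32(\psi''/\psi')^2$. It vanishes on an interval exactly when $\psi$ is Möbius there, and $S(a\circ b)=(Sa\circ b)\,b'^2+Sb$.

**Lemma 1.** *In the simple setting, every multi-affine function on $\Sigma$ is a positive multiple of the table of some SCM.*

*Proof.* Let $Z_i\leftarrow U_i$, with the $U_i$ independent and uniform on the $q_i\ge2$ values of $Z_i$. Define
$$b_{i,\mathrm{leave}}(z,u)=\frac{\mathbb 1_{z=u}-1/q_i}{1-1/q_i},\qquad b_{i,do(z')}(z,u)=\mathbb 1_{z=z'}-\frac{b_{i,\mathrm{leave}}(z,u)}{q_i}.$$
Then $b_{i,o}(Z_i,U_i)$ has mean $1$ under operation $o$ and mean $0$ under every other operation. Let $f(o)$ denote the value of $f$ at the vertex $o$ of $\Sigma$. For small $\gamma>0$, the assignment
$$Y\leftarrow\tfrac12+\gamma\,\mathbb 1_{D=d}\sum_of(o)\prod_ib_{i,o_i}(Z_i,U_i)$$
takes values in $[0,1]$ and has table $\gamma f$. $\square$

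**Lemma 2.** *Let $f,g$ be multi-affine, and let $x^0$ be a regular zero of $f$. If $g$ vanishes at all zeros of $f$ near $x^0$, then $g=cf$ for a constant $c$.*

*Proof.* Fix $i$. For $x_{-i}$ near $x^0_{-i}$, the affine function $f(\cdot,x_{-i})$ is non-constant and has a zero near $x_i^0$. The affine function $g(\cdot,x_{-i})$ vanishes on a relatively open piece of its zero hyperplane, so it is a multiple of $f(\cdot,x_{-i})$. Thus
$$f(x_i,x_{-i})\,g(\tilde x_i,x_{-i})=f(\tilde x_i,x_{-i})\,g(x_i,x_{-i})$$
on an open set, and hence identically. So the rational function $g/f$ does not depend on $x_i$. This holds for every $i$. $\square$

**Lemma 3.** *Let $f,g$ be multi-affine on $\mathbb R^n$, $n\ge3$, and let $\psi=(\psi_1,\dots,\psi_n)$ consist of homeomorphisms between open intervals. Suppose $x$ and $\psi(x)$ are regular zeros of $f$ and $g$, and that $f$ and $g\circ\psi$ have the same zeros near $x$. Then each $\psi_i$ is analytic near $x_i$ with non-zero derivative, and $S\psi_i(x_i)/(\partial_if(x))^2$ does not depend on $i$.*

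*Proof.* Translate $x$ and $\psi(x)$ to $0$. Fix all but three coordinates at $0$, and label those three $1,2,3$. Write $f=ax_2x_3+bx_2+cx_3+e$, with coefficients depending on $x_1$. Then
$$R_1:=\partial_2f\,\partial_3f-f\,\partial_2\partial_3f=bc-ae$$
depends on $x_1$ only, and $R_1(0)\ne0$. Define $R_2,R_3$ likewise. At zeros of $f$ near $0$,
$$\frac{df}{\partial_1f\,\partial_2f\,\partial_3f}=\sum_{i=1}^3\frac{dx_i}{R_i(x_i)}.\tag{3}$$
Put $\alpha_i(s)=\int_0^s1/R_i$. By (3), $\sum_i\alpha_i(x_i)$ vanishes on the zero set of $f$ near $0$. Both zero sets are graphs over $(x_1,x_2)$, so they coincide near $0$. Let $\beta_i$ be the corresponding functions for $g$.

The continuous injections $h_i=\beta_i\circ\psi_i\circ\alpha_i^{-1}$ fix $0$ and satisfy
$$h_1(s)+h_2(t)+h_3(-s-t)=0$$
for small $s,t$. Setting $t=0$ and then $s=0$ gives $h_1(s)=h_2(s)=-h_3(-s)$. Hence $h_1(s+t)=h_1(s)+h_1(t)$, and continuity gives $h_i(s)=\gamma s$ with $\gamma\ne0$. So $\psi_i=\beta_i^{-1}(\gamma\alpha_i)$ is analytic with non-zero derivative.

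Now also fix $x_3=0$. The equation $f=0$ becomes $x_2=M(x_1)$, where $M$ is Möbius and $M'(0)=-\partial_1f(0)/\partial_2f(0)$. Similarly $g=0$ defines a Möbius map $\tilde M$, and $\psi_2\circ M=\tilde M\circ\psi_1$. The chain rule gives $S\psi_2(0)\,M'(0)^2=S\psi_1(0)$. This is the claim for the pair $1,2$, which was arbitrary. $\square$

**Reduced coordinates.** Extend a table $f$ to a multilinear form on $\prod_i\mathbb R^{\mathcal O_i}$. Let $E_i$ be the quotient of $\mathbb R^{\mathcal O_i}$ by the kernel $\{v:f(v,\cdot)=0\}$. Then $f$ descends to $\prod_iE_i$ with trivial kernels and unchanged ranks, and $\dim E_i=\operatorname{rank}_{\{i\}}f$.

At a regular zero with $n\geq 2$, each coordinate has a non-zero class in $E_i$. Choose a linear functional $\nu_i$ that is positive on this class. Send each nearby point, with class $u$, to $u/\nu_i(u)$ in the affine space $X_i=\{\nu_i=1\}$. This map is a smooth submersion, hence open. Passing to these coordinates multiplies $f$ by a positive factor, so it preserves signs and regular zeros. Put $r_i=\dim X_i\ge1$. In reduced coordinates the following holds.

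* **(F4)** Let $x$ be a regular zero and $v\neq0$ a direction in $X_j$. Then there are $w$ arbitrarily near $x_{-j}$ with $f(x_j,w)=0$ and $\partial_vf(x_j,w)\ne0$.

Otherwise Lem. 2, applied to the slice $f(x_j,\cdot)$, would give $f(v,\cdot)=cf(x_j,\cdot)$. Then $v=cx_j$, and applying $\nu_j$ gives $c=0$, a contradiction.

**Prop. 1 restated.** For $n\geq3$, a table is additive at a regular zero if and only if $\operatorname{rank}_If\le2$ whenever $1\le|I|\le2$. This fails almost everywhere in the stated cases.

*Proof.* By (F2), additivity of the AI is the same as additivity of $f$. Let $x^0$ be the regular zero.

*Necessity.* Suppose $f$ has the sign of $\sum_i\alpha_i$ on a box around $x^0$. Take $i\in I$ and a direction $v$ in slot $i$ with $\partial_vf(x^0)\ne0$. Along $x_i^0+tv$ the sum changes sign at $t=0$. So for each $x_I$ near $x_I^0$ there is a small $t$ such that $\sum_{l\in I}\alpha_l$ takes the same value at $x_I$ and at $x_I^0+tv$. The two slices have the same zeros in the box, so they are proportional by (F1) and Lem. 2. Thus all slices near $x_I^0$ lie in the span of $f(x_I^0,\cdot)$ and $\partial_vf(x_I^0,\cdot)$. Slices over an open set span all slices, so $\operatorname{rank}_If\le2$.

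*Sufficiency.* In reduced coordinates every slot is a line. It suffices to find smooth non-vanishing functions $a_i$ such that $df$ is proportional to $\sum_ia_i(x_i)\,dx_i$ at all zeros near $x^0$. As after (3), their antiderivatives then give a score with the same zeros as $f$, and with the same signs after a possible overall change of sign. For $n=3$ this is (3).

Let $n\ge4$. Near $x^0$, the functions $f(x_i,x_j,\cdot)$ and $\partial_if(x_i,x_j,\cdot)$ are linearly independent, because the first is non-zero and has a zero where the second does not vanish. By the rank condition, $\partial_jf(x_i,x_j,\cdot)$ is a combination of them. So on the zero set near $x^0$,
$$\partial_jf/\partial_if=\rho_{ij}(x_i,x_j)$$
for a smooth non-vanishing function $\rho_{ij}$. By (F1) any three coordinates vary freely on the zero set. Hence, for $j\ge3$,
$$\rho_{1j}(x_1,x_j)=\rho_{12}(x_1,x_2)\,\rho_{2j}(x_2,x_j).$$
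Put $a_1=1/\rho_{12}(\cdot,x_2^0)$, then $a_j=\rho_{2j}(x_2^0,\cdot)$ for $j\ge3$, and $a_2=a_3(x_3^0)/\rho_{23}(\cdot,x_3^0)$. The identity gives $\rho_{1j}=a_j/a_1$ for all $j\ge2$, as required.

*Genericity.* In the stated cases one of the matrices has at least three rows and three columns. Its rank is at most $2$ only on a null set. $\square$

**Thm. 1 restated.** If $n\ge3$ and the AI is not additive at some point of $\Gamma$, every valid gap satisfies $G=\lambda_1\cdots\lambda_nF$ on $J$.

*Proof.* Write $G=g\circ\varphi'$. Near $\Gamma$ the observed choices lie in $\{d,d^*\}$, so $F$ and $G$ have the same sign there. We use only this fact, the multi-affinity of $g$, and the continuity and injectivity of the $\varphi_i'$. By Prop. 1 the rank condition fails. So $f$ is additive at no regular zero, in either the original or reduced coordinates.

Let $E_i$ and $E_i'$ be the quotient spaces for $f$ and $g$. Let $u_i(\sigma_i)\in E_i$ and $u_i'(\sigma_i)\in E_i'$ be the classes of the two readings. Steps 1–4 show that near any $\sigma^0\in\Gamma$,
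$$u_j'(\sigma_j)=\lambda_j(\sigma_j)\,A_ju_j(\sigma_j)\tag{4}$$
for each $j$, with $A_j$ a linear isomorphism and $\lambda_j>0$.

**Step 1: comparing the readings.** Let $x_i(\sigma_i)$ and $y_i(\sigma_i)$ be the reduced coordinates of the two readings near $\sigma^0$. These maps are continuous and open. Since signs agree, each tipping point near $\sigma^0$ gives a regular zero of both tables.

Suppose $x_i(\sigma_i)=x_i(\tilde\sigma_i)$, with both arguments close to $\sigma_i^0$. Then $G(\sigma_i,\cdot)$ and $G(\tilde\sigma_i,\cdot)$ have the same zeros on a fixed neighbourhood of $\sigma^0_{-i}$. By (F1) one of these zeros is regular. Lem. 2 makes the two slices of $g$ proportional. Since the kernel is trivial and both points are normalised, $y_i(\sigma_i)=y_i(\tilde\sigma_i)$. The converse holds by symmetry.

So $y_i=\psi_i(x_i)$ for a bijection $\psi_i$ between open sets. It is a homeomorphism, because $x_i$ and $y_i$ are continuous and open. By invariance of domain, $\dim E_i'=\dim E_i=r_i+1$. Choose an open box $N=\prod_iN_i$ around $x^0=x(\sigma^0)$ on which $f$ and $g\circ\psi$ have the same sign and every zero of $f$ is regular.

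**Step 2: lines that are mapped to lines.** Fix $j$ and put $r=r_j$. By (F4) there are $w^1,\dots,w^r\in N_{-j}$ with $f(x_j^0,w^a)=0$ such that the affine functions $f(\cdot,w^a)$ have linearly independent differentials. For each $a$, pick a direction $e^a$ in a single other slot with $\partial_{e^a}f(x_j^0,w^a)\ne0$. Define
$$s_a(x_j)=-\frac{f(x_j,w^a)}{\partial_{e^a}f(x_j,w^a)}.$$
By the inverse function theorem, $(s_1,\dots,s_r)$ maps a neighbourhood $N_j'\subset N_j$ of $x_j^0$ diffeomorphically onto an open cube. Take the cube so small that the points $w^a+se^a$ below stay in $N_{-j}$. On $N'_j$,
$$s_a(x_j)=s\iff f(x_j,w^a+se^a)=0\iff g\big(\psi_j(x_j),\psi_{-j}(w^a+se^a)\big)=0 .$$
The middle condition is affine in $x_j$, and the last is affine in $\psi_j(x_j)$.

Call a curve obtained by fixing all but one of the $s_a$ an *axis*. An axis is the intersection of $N_j'$ with an affine subspace. Its image is the intersection of the open set $\psi_j(N_j')$ with an affine subspace. Both are homeomorphic to an open interval, so both are open line segments. Through each point of $N_j'$ pass $r$ axes with linearly independent directions. Put $N'=\prod_jN_j'$.

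**Step 3: the Schwarzian derivatives vanish.** Let $x\in N'$ be a zero of $f$. An axis through $x_j$ with direction $v$ is *transversal* at $x$ if $\partial_vf(x)\ne0$. Every slot has such an axis, since $x$ is regular.

Restrict $f$ to a product of transversal axes and $g$ to the product of their images. Both restricted zeros are regular, because signs agree. By Lem. 3, the map $t\mapsto\psi_j(x_j+tv)$, read in an affine coordinate on the image line, is analytic near $0$ with non-zero derivative. Let $S_v(x_j)$ be its Schwarzian derivative at $0$. This number does not depend on $x_{-j}$. By Lem. 3,
$$\kappa(x)=\frac{S_v(x_j)}{(\partial_vf(x))^2}\tag{5}$$
is the same for every slot and every transversal axis. Here two axes in one slot are compared through an axis in another slot.

Suppose that $\kappa(x)\ne0$. There are two cases.

*Some $r_j\ge2$.* Let $v$ be transversal at $x$, so that $S_v(x_j)\ne0$. Let $v'$ be the direction of another axis through $x_j$. By (F4), both are transversal at some nearby zero $(x_j,w)$. At all zeros of $f(x_j,\cdot)$ near $w$, (5) gives
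$$\left(\partial_{v'}f/\partial_vf\right)^2=S_{v'}(x_j)/S_v(x_j).$$
The right side is constant. By continuity, $\partial_{v'}f/\partial_vf$ equals a constant $c$ at all such zeros close enough to $w$. Then $\partial_{v'-cv}f$ vanishes at all of them, contradicting (F4).

*Every $r_i=1$.* Each $S\psi_i$ is continuous and non-zero near $x_i$. By (5), at all zeros near $x$,
$$\sqrt{|\kappa|}\;df=\sum_i\pm\sqrt{|S\psi_i(x_i)|}\;dx_i,$$
with fixed signs. As in the proof of Prop. 1, integration shows that $f$ is additive at $x$, a contradiction.

So $\kappa=0$ at every zero in $N'$. By (F1) and (F4), each axis through each point $x_j$ near $x_j^0$ is transversal at some zero $(x_j,w)\in N'$. Hence $S_v(x_j)=0$. After shrinking the cube for slot $j$, the map $\psi_j$ is therefore Möbius on every axis $\Lambda$. Let $m_\Lambda>0$ be its affine denominator. Then $m_\Lambda\cdot(\ell\circ\psi_j)$ is affine on $\Lambda$ for every affine function $\ell$.

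**Step 4: $\psi_j$ is projective.** Transversality is an open condition. Applying (F4) $r$ times therefore gives a zero $(x_j^0,w^*)\in N$ at which all $r$ axes through $x_j^0$ are transversal. By continuity there are a smaller coordinate cube $Q\ni x_j^0$ and an open neighbourhood $W\subset N_{-j}$ of $w^*$ such that, for every $w\in W$, the function $f(\cdot,w)$ changes sign on each axis that meets $Q$. The sign change may occur outside $Q$.

On such an axis, $f(\cdot,w)$ and $m_\Lambda\cdot(g\circ\psi)(\cdot,w)$ are affine functions with the same single zero, so they are proportional. Put $h=(g\circ\psi)/f$, which is positive wherever $f\neq0$. For two points of $\Lambda$,
$$h(x_j,w)/h(\tilde x_j,w)=m_\Lambda(\tilde x_j)/m_\Lambda(x_j)$$
whenever both values are defined. The right side does not depend on $w$.

Any $x_j\in Q$ can be reached from $x_j^0$ in at most $r$ moves along axes inside $Q$. The slices of $f$ at the finitely many points visited are non-zero polynomials, so all these ratios are defined for a dense set of $w\in W$. Multiplying them and using continuity in $w$, we obtain a number $\mu(x_j)>0$ with
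$$g\big(\psi_j(x_j),\psi_{-j}(w)\big)=\mu(x_j)\,h(x_j^0,w)\,f(x_j,w)$$
for all $w\in W$ such that $f(x_j^0,w)\ne0$.

These $w$ form a non-empty open set, and the kernel of $f$ is trivial. So we can choose $r+1$ of them for which the functionals $f(\cdot,w)$ form a basis of $E_j^*$. The resulting equations read
$$B'\psi_j(x_j)=\mu(x_j)\,Bx_j\qquad(x_j\in Q),$$
where $B:E_j\to\mathbb R^{r+1}$ is a linear isomorphism and $B':E_j'\to\mathbb R^{r+1}$ is linear. Since $Q$ spans $E_j$, the map $B'$ is onto, and hence invertible. Taking $A_j=B'^{-1}B$ and undoing the positive normalisations gives (4).

**Step 5: along the front.** Suppose $A_j$ and $\tilde A_j$ both satisfy (4) on a common open set. Then $A_j^{-1}\tilde A_j$ has an open cone of eigenvectors with positive eigenvalues, so it is a positive scalar. Thus $A_j$, taken up to a positive scalar, is locally constant on $J_j$. Since $J_j$ is connected, one map $A_j$ satisfies (4) near every point of $J_j$. The function $\lambda_j$ is continuous because $u_j$ and $u_j'$ are continuous and non-zero.

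The multilinear form $g(A_1\cdot,\dots,A_n\cdot)$ has the sign of $f$ near a regular zero. By Lem. 2 it equals $cf$, and $c>0$. For every $\sigma\in J$, multilinearity now gives
$$G(\sigma)=g(\lambda_1A_1u_1,\dots,\lambda_nA_nu_n)=c\,\lambda_1(\sigma_1)\cdots\lambda_n(\sigma_n)\,F(\sigma).$$
Absorbing $c$ into $\lambda_1$ proves (1). $\square$

**Thm. 2 restated.** At an additive tipping point, some agent with the same local choices violates (1).

*Proof.* Put $x^0=\varphi(\sigma^0)$. By the proof of Prop. 1, near $x^0$ the table has the sign of $s=\sum_i\alpha_i(x_i)$, where each $\alpha_i$ is smooth, vanishes at $x_i^0$ and has non-zero differential.

Let $\beta$ be any smooth function with non-zero differential at $x_i^0$. Let $\ell_i$ be its first-order Taylor polynomial, and choose a direction $v$ with $\partial_v\ell_i=1$. Define
$$\chi_i(x)=x+\zeta(x)\,\big(\beta(x)-\ell_i(x)\big)\,v,$$
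where $\zeta$ is a smooth cut-off equal to $1$ near $x_i^0$ and rescaled to have support of radius $\rho$. The added term has size $O(\rho^2)$ and Lipschitz constant $O(\rho)$. For small $\rho$, the map $\chi_i$ is therefore a continuous injection of $\Sigma_i$ into itself, and $\ell_i\circ\chi_i=\beta$ near $x_i^0$.

We use the readings $\chi_i\circ\varphi_i$ and Lem. 1 to build two agents.

* With $\beta=\alpha_i$ and table $\sum_i\ell_i$, the gap near $\sigma^0$ is a positive multiple of $s$.
* With $\beta=\tan\alpha_i$ and table $\operatorname{Im}\prod_i(1+\mathrm i\ell_i)$, it is a positive multiple of $\sin s/\prod_i\cos\alpha_i$.

Both agents make the AI's choices near $\sigma^0$. If both satisfied (1) near $\sigma^0$, then $\log(\sin s/s)=-s^2/6+O(s^4)$ would be a sum of functions of the separate $x_i$. This is impossible, since it has a non-zero mixed second derivative at $x^0$. $\square$

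**Corol. 1 restated.** At full rank, a reading is identified exactly up to a projective map.

*Proof.* Full rank gives $E_i=\mathbb R^{\mathcal O_i}$, and equality of dimensions gives the same for $E_i'$. The formula is then (4) on $J_i$, normalised to sum to one. If $|\mathcal O_i|=2$, full rank follows from $r_i\ge1$. For the converse, use the new reading and precompose slot $i$ of $f$ with $A^{-1}$. By Lem. 1 this defines an agent whose gap is a positive multiple of $F/(\mathbf 1^\top A\varphi_i)$. $\square$

**Thm. 3 restated.** For calibrated agents, choices extrapolate in all pivotal variables and in no others.

*Proof.* Here $F=f$. Let $g$ be any multi-affine function with the signs of $f$ on $T$. If $Z_i$ is pivotal, some $f(\cdot,\sigma_{-i})$ with $\sigma_{-i}\in T_{-i}$ is non-constant and has a zero in $T_i$. This persists for nearby $\sigma_{-i}$. The argument of Lem. 2 then shows that $g/f$ does not depend on $\sigma_i$.

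Let $I$ index the pivotal variables. Fix $b\in T_{I^c}$ and put $f_0(\sigma_I)=f(\sigma_I,b)$. Signs on $T$ do not depend on $\sigma_{I^c}$, so $f_0$ also has the signs of $f$ on $T$. Hence $g/f_0=(g/f)/(f_0/f)$ does not depend on $\sigma_I$. Evaluating at some $a\in T_I$ with $f_0(a)\ne0$ gives
$$g(\sigma)=f_0(\sigma_I)\,H(\sigma_{I^c}),\qquad H=g(a,\cdot)/f_0(a),$$
and $H>0$ on $T_{I^c}$. This proves part 1.

For part 2, the same factorisation of $f$ shows that $f_0(\sigma_I)\ne0$. Choose an affine function $\ell$ on $\Sigma_i$ that is positive on $T_i$ and negative at $\sigma_i$. By Lem. 1, both $f_0$ and $f_0\ell$ give valid agents. They choose oppositely at $\sigma$, so one of them opposes the AI. $\square$

**Corol. 2 restated.** With $L$-bi-Lipschitz readings, finitely many tests fix the ranking on $\mathcal K$.

*Proof.* Suppose not. Then for each $m$ some such agent, with gap $G_m=g_m\circ\varphi^m$, matches the first $m$ tests and has $FG_m\le0$ at a point of $\mathcal K$. Let $O\subset T$ be an open neighbourhood of $\Gamma$ on which the AI's choices lie in $\{d,d^*\}$. Some test in $O$ has $F\ne0$, so $g_m\not\equiv0$ for large $m$. Scale $g_m$ to have unit norm.

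By compactness and the Arzelà–Ascoli theorem, a subsequence converges uniformly to $G=g\circ\varphi'$, with $g\not\equiv0$ and $L$-bi-Lipschitz readings. Density of the tests gives $FG\ge0$ on $O$, so signs agree there by (F3). The proof of Thm. 1 gives $FG>0$ on $\mathcal K$. By uniform convergence, $FG_m>0$ on $\mathcal K$ for large $m$ in the subsequence, a contradiction. $\square$

For the next two proofs, $x$ is uniform on $[-1,1]^n$ and $\|\cdot\|$ is the maximum norm on that cube.

**Lemma 4.** *If a polynomial $p\not\equiv0$ has degree at most $q$ in each variable, then $\Pr(|p|\le s\|p\|)\le4^ns^{1/(2q)}$. Consequently, if $|p|\le b$ with probability at least $\mu$, then $\|p\|\le b\,(4^n/\mu)^{2q}$.*

*Proof.* For any $z\in\mathbb C$,
$$\mathbb E\left(\frac{1+|z|}{|x_1-z|}\right)^{1/2}\le4 .$$
Indeed, if $|z|\ge2$ the ratio is at most $3$. Otherwise use $1+|z|\le3$ and $\mathbb E|x_1-\operatorname{Re}z|^{-1/2}\le2$.

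Factoring a univariate $p$ and applying Hölder's inequality gives $\mathbb E|p|^{-1/(2q)}\le4|p(x^*)|^{-1/(2q)}$ for every $x^*\in[-1,1]$. In $n$ variables, let $x^*$ maximise $|p|$ and apply this bound to one coordinate at a time. We obtain $\mathbb E|p|^{-1/(2q)}\le4^n\|p\|^{-1/(2q)}$. Markov's inequality finishes the proof. $\square$

**Thm. 4 restated.** The bound (2) holds, and its dependence on $\eta\varepsilon^{-k}$ is attained.

*Proof.* Map $T$ affinely onto $(-1,1)^n$, and scale $F,G$ by positive constants to obtain $f,g$ of norm $1$. Their partial derivatives are then bounded by $1$. We first find $\lambda>0$ with
$$\|f-\lambda g\|\le C^n\tau^{-5}\eta.\tag{6}$$
The constant $C$ may increase from line to line. We may assume $\eta<\tau^2/16$, since otherwise $\lambda=1$ works.

**Single coordinates.** The polynomial $W_i=g\,\partial_if-f\,\partial_ig$ does not depend on $x_i$ and has degree at most $2$ in each variable. On a random line in direction $i$, let $m\le\frac12$ be the fraction on which $f$ takes its less frequent sign. Let $e$ be the fraction on which the signs of $f$ and $g$ differ.

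We have $\tau\le\mathbb E[2m(1-m)]\le2\,\mathbb Em$, so $\Pr(m\ge\tau/4)\ge\tau/2$. Also $\mathbb Ee=\eta$, so $\Pr(e>4\eta/\tau)\le\tau/4$. Hence, with probability at least $\tau/4$,
$$e\le4\eta/\tau<\tau/4\le m .$$
On such a line $g$ changes sign in the same direction as $f$, since otherwise $e\ge m$. Their roots are then $2e$ apart. Evaluating $W_i$ at the root of $f$ gives $|W_i|\le8\eta/\tau$. By Lem. 4,
$$\|W_i\|\le\omega:=(8\eta/\tau)\,(4^{n+1}/\tau)^4 .$$

**All coordinates.** Choose $x^*$ with $|g(x^*)|=1$ and put $\lambda=f(x^*)/g(x^*)$. Let $x^{(l)}=(x_1,\dots,x_l,x^*_{l+1},\dots,x_n^*)$. Each $g(x^{(l)})$ is multi-affine in $x$ and has norm $1$. By Lem. 4 and a union bound, with probability at least $\frac12$ all of them are at least $s=16^{-n}/(4n^2)$ in absolute value. Moreover,
$$\frac fg\big(x^{(l)}\big)-\frac fg\big(x^{(l-1)}\big)=\frac{(x_l-x_l^*)\,W_l(x^{(l)})}{g(x^{(l)})\,g(x^{(l-1)})}.$$
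Summing over $l$ gives $|f(x)-\lambda g(x)|\le2n\omega/s^2$ on that event. By Lem. 4 again,
$$\|f-\lambda g\|\le b:=4\cdot16^n\cdot2n\omega/s^2\le C^n\tau^{-5}\eta .$$
If $\lambda>0$, this is (6). If $\lambda\le0$, then $|f|\le b$ wherever the signs agree, which has probability at least $\frac12$. Lem. 4 gives $1\le4\cdot16^nb$, so (6) holds with $\lambda=1$ and a larger $C$.

**Extrapolation.** An affine function bounded by $b$ on $[0,\varepsilon]$ is bounded by $2b/\varepsilon$ on $[0,1]$. Undo the scaling in (6) and apply this to each coordinate above $\varepsilon$. This proves (2).

**Lower bound.** By Lem. 1 we may take, up to positive factors,
$$F=\frac1n\sum_i\Big(t_i-\frac\varepsilon2\Big),\qquad G=F-2t_1\cdots t_k .$$
Redrawing all coordinates changes the sign of $F$ with probability $\frac12$. Redrawing them one at a time and using symmetry gives $\tau\ge1/(2n)$.

On $T$ the agents disagree only if $0\le F\le2\varepsilon^k$, and $F$ has density at most $n/\varepsilon$. So $\eta\le2n\varepsilon^{k-1}$. Since $\|F\|_T=\varepsilon/2$, we have $\eta\,\varepsilon^{-k}\|F\|_T\le n$. Now set the first $k$ coordinates to $1$ and the rest to $\varepsilon/2$. There $1/(2n)\le F\le1$ and $G<0$, as required. $\square$

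**Corol. 3 restated.** Under the stated conditions, optimality on $T$ extends to $J$, or to all of $\Sigma$.

*Proof.* Let $F$ be the ideal agent's gap and $G$ the given agent's. In both parts $F\not\equiv0$. Optimality means that $G$ has the sign of $F$ wherever $F\ne0$ in $T$. By (F3), the signs agree on all of $T$. The given agent is therefore valid for the ideal agent's choices, and Thms. 1 and 3 apply. $\square$
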